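# Sequential Facility Location: How Many Representatives Does a Sequence Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In ordinary facility location, data with $\sigma$ distinct observations never need more than $\sigma$ representatives. We ask what replaces this fact in sequential facility location, where consecutive representatives must also fit a dynamic model. For arbitrary non-negative transition scores, we give an algorithm, no slower than Viterbi decoding, that selects $O(\ell\sigma^\ell)$ representatives and keeps a fraction $\ell/(\ell+1)$ of the score attainable with an unlimited budget. At approximate submodularity level $\varepsilon$, the fraction is $\ell/(\ell+\theta)$ with $\theta=2\varepsilon/(1+\varepsilon)$. We prove that this guarantee is asymptotically optimal in two senses. Better summaries need not exist, and, under the Exponential Time Hypothesis (ETH), finding one when it exists takes nearly exhaustive search. On a fixed alphabet, the problem therefore has a polynomial-time approximation scheme, and the best exponent of its running time at error $\delta$ is $\sigma^{(1+o(1))\theta/\delta}$. We also determine the worst-case loss of $k$ representatives, including the leading constant, for ergodic sources and for continuous features.

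## 1. Introduction

Summaries of video, speech and text should respect the order in which events occur. Sequential facility location (Elhamifar & De Paolis Kaluza, 2017; Elhamifar, 2019) models this by selecting $k$ of the $M$ states of a Markov model. A selection is scored by the best assignment of the selected states to a target of length $T$, counting both similarities and transitions. With $k=M$, this is Viterbi decoding. The basic trade-off of the model is how quickly the score of $k$ states approaches the Viterbi score.

Without dynamics, the answer is immediate. If the target has $\sigma$ distinct observations, one best state for each observation loses nothing. With dynamics, the best state for an observation depends on its neighbors, and through them on the entire target. We show that no fixed budget is then lossless, even for binary targets, and we determine the rate at which the loss vanishes.

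**Existing Guarantees:** Elhamifar (2019) introduced a level $\varepsilon$ that measures how much the transition scores into a state vary. He derived the ratio $1-1/e-O(\varepsilon k)$ for greedy selection from a result of Horel & Singer (2016). Running greedy selection on his submodular surrogate instead gives $\frac{1-\varepsilon}{1+\varepsilon}(1-1/e)$ (see Zheng et al., 2021). If $k>\sigma$, the surrogate can be maximized exactly, which gives $\frac{1-\varepsilon}{1+\varepsilon}$. These ratios do not tend to one as $k$ grows, and they give nothing for unrestricted transitions. The $1-1/e$ hardness of Feige (1998), on the other hand, uses more distinct observations than representatives.

Other constraints on decoding have been studied, including a bound on the number of segments (Titsias et al., 2013) and a bound on latency (Garg & Pichkhadze, 2018). Nánási et al. (2012) study the complexity of choosing state sets under the total probability of their paths. We are not aware of earlier bounds on the rate considered here, or of an earlier approximation scheme.

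**Paper Contributions:** Write $\theta=2\varepsilon/(1+\varepsilon)$, so that $\theta=1$ allows all non-negative transition scores. Suppose that $\log_\sigma k$ tends to infinity or to a non-integer greater than one. We show that the single quantity
$$\Delta=\frac{\theta}{\lfloor\log_\sigma k\rfloor+\theta}$$
governs the problem.

- An $O(TM^2)$-time algorithm loses at most a fraction $(1+o(1))\Delta$ of the Viterbi score (Theorem 1 and Corollary 1).
- On some instances, every set of $k$ states loses a fraction $(1-o(1))\Delta$ (Theorem 2).
- Under ETH, no algorithm with running time $F(k)(MT)^{k^{1-c}}$ limits the loss to $(1-c)\Delta$, even relative to the best set of $k$ states (Theorem 5). This determines the optimal running time of an approximation scheme (Corollary 2).

For unrestricted transitions, the optimal ratio thus climbs the staircase $\frac12,\frac23,\frac34,\dots$ as $k$ passes $\sigma,\sigma^2,\sigma^3,\dots$. For an ergodic source, the entropy rate replaces $\log\sigma$ (Theorem 3). For $d$-dimensional features, the loss per time step is $(1+o(1))\,d\log\log k/\log k$, compared with $O(k^{-1/d})$ without dynamics (Theorem 4).

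The algorithm combines the shifting technique (Hochbaum & Maass, 1985; Baker, 1994) with a dictionary of repeated words (Ziv & Lempel, 1978). Lifshits et al. (2009) used such dictionaries to speed up exact decoding. The hardness proof starts from a theorem of Bafna et al. (2025) and borrows neighborhood assignments from the graph powering of Dinur (2007).

## 2. Background Review

In this section, we recall the objective and state the external results that we use. Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$.

### 2.1. Sequential Facility Location

An instance has states $\mathcal V=[M]$, a target $(y_1,\dots,y_T)$, similarities $s(i,y)\ge0$, initial scores $q^0_i\ge 0$ and transition scores $q_{i,j}\ge0$. We absorb the regularization weight of Elhamifar (2019) into $q^0$ and $q$. The utility of $\mathcal S\subseteq\mathcal V$ is the largest score of a trajectory in $\mathcal S$:
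$$f(\mathcal S)=\max_{r\in\mathcal S^T}\ \sum_{t=1}^T s(r_t,y_t)+q^0_{r_1}+\sum_{t=2}^Tq_{r_{t-1},r_t},\qquad f(\varnothing)=0.\tag{1}$$
Let $\underline q_i=\min_jq_{j,i}$ and $\overline q_i=\max_jq_{j,i}$. The instance has *level at most* $\varepsilon$ if $\overline q_i-\underline q_i\le\varepsilon(\overline q_i+\underline q_i)$ for every $i$. Equivalently,
$$\underline q_i\ge(1-\theta)\,q_{j,i}\quad\text{for all }i,j,\qquad\text{where }\theta=\frac{2\varepsilon}{1+\varepsilon}.\tag{2}$$
Every instance has level at most $1$. Throughout, $\varepsilon\in(0,1]$ is a fixed rational number.

### 2.2. Typical Words and Constraint Satisfaction

Consider a stationary ergodic source on a finite alphabet, with entropy rate $H$. Almost surely, the frequency of each word converges to its probability. The Shannon–McMillan theorem states that, for every $\zeta>0$ and all large $n$, the length-$n$ words with probability in $[e^{-n(H+\zeta)},e^{-n(H-\zeta)}]$ have total probability at least $1-\zeta$ (Cover & Thomas, 2006). We call these words *typical*.

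A *2-CSP* consists of variables with domains contained in a set $\Gamma$, and of constraints, each on two distinct variables. Its *value* is the largest fraction of constraints satisfied by one assignment. ETH asserts that 3-SAT has no subexponential-time algorithm (Impagliazzo & Paturi, 2001). We use the following weakened form of a known theorem.

**Fact 1 (Bafna et al., 2025)** *Assume ETH. Let $\eta,\nu\in(0,1)$ and let $F$ be computable. No algorithm with running time $F(K)|\Gamma|^{O(K^{1-\nu})}$ distinguishes satisfiable 2-CSPs with $K$ constraints from those of value at most $\eta$.*

## 3. The Loss of a Finite Budget

In this section, we give the algorithm and show that its loss is unavoidable, regardless of computation.

### 3.1. Problem Formulation

Let $\mathrm{OPT}_k=\max_{|\mathcal S|\le k}f(\mathcal S)$ and $\mathrm{OPT}_\infty=f(\mathcal V)$. Suppose that the target takes values in an alphabet $\Sigma$ of $\sigma\ge2$ *letters*. We seek the largest possible value of $1-\mathrm{OPT}_k/\mathrm{OPT}_\infty$, with no bound on $M$ or $T$. The alphabet may grow with the budget.

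**Definition 1** *A function $\sigma=\sigma(k)\ge2$ is* regular *if $\lambda=\log_\sigma k$ tends, as $k\to\infty$, to infinity or to a non-integer greater than one. We write $\Delta=\theta/(\lfloor\lambda\rfloor+\theta)$.*

Constant alphabet sizes are regular. A small alphabet does not by itself help greedy selection.

**Example 1** *Take $k+2$ states, with $s=0$ and $q^0=0$. Let $q_{k+1,k+2}=q_{k+2,k+1}=1$, and let every other transition score be $1-\theta$. If ties are broken by least index, greedy selection returns $[k]$. This set has value $(1-\theta)(T-1)$, whereas two states achieve $T-1$.*

### 3.2. Dictionary Selection

We cut the target into blocks and let blocks with the same letters share their representatives. A cut may damage a transition. We can make cuts less frequent, without enlarging the number of block types, by ignoring one letter in each block. The optimal ratio comes from balancing these two losses.

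Fix $\ell\ge1$. For $n\in\{\ell,\ell+1\}$, a word $z\in\Sigma^\ell$ and $x\in\mathcal V^n$, define
$$\phi_{z,n}(x)=\underline q_{x_1}+\sum_{j=1}^{\ell}s(x_j,z_j)+\sum_{j=2}^nq_{x_{j-1},x_j}.\tag{3}$$

**Algorithm 1: Dictionary Selection**

1. Compute a trajectory $r$ of score $\mathrm{OPT}_\infty$. If $k\ge\min(M,T)$, return its states.
2. For each $n\in\{\ell,\ell+1\}$ and each length-$\ell$ word $z$ occurring in the target, compute a maximizer $x^{z,n}$ of (3) by dynamic programming.
3. For each such $n$ and each residue $o$ modulo $n$, form a candidate trajectory as follows. Start a new block at every $t\in\{2,\dots,T\}$ with $t\equiv o\pmod n$. Follow $r$ on the first and last blocks. On every other block, follow $x^{z,n}$, where $z$ consists of the first $\ell$ letters of the block.
4. Return the states of the best candidate.

**Computational Complexity.** Let $W\le\sigma^\ell$ be the number of distinct length-$\ell$ words in the target, and suppose that $(\ell+1)W\le k$. The first three steps take time $O(TM^2)$, $O(kM^2+\ell T)$ and $O(\ell T)$, respectively. Steps 2 and 3 run only if $k<\min(M,T)$, so the total is $O(TM^2)$.

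### 3.3. Theoretical Analysis

**Theorem 1** *Suppose that the level is at most $\varepsilon$ and $k\ge(\ell+1)(W+2)$. Algorithm 1 returns a set $\mathcal S$ of at most $k$ states with*
$$f(\mathcal S)\ge\frac{\ell}{\ell+\theta}\,\mathrm{OPT}_\infty\qquad\text{and}\qquad f(\mathcal S)\ge\mathrm{OPT}_\infty-\frac{\theta T}{\ell}\max_{i,j}q_{i,j}.$$

*Proof.* Each candidate uses at most $n(W+2)\le k$ states. Write $\mathrm{OPT}_\infty=A+B$, where $B=\sum_{t\ge2}q_{r_{t-1},r_t}$.

On an inner block, including the transition into it, the candidate earns at least $\phi_{z,n}(x^{z,n})$. This is at least the value of $\phi_{z,n}$ on the restriction of $r$ to the block. Apply (2) at the start of every block after the first. The score of the candidate is then at least
$$\mathrm{OPT}_\infty-\theta\sum_{t\ge2,\ t\equiv o}q_{r_{t-1},r_t}-\mathbf 1[n=\ell+1]\sum_{t\equiv o-1}s(r_t,y_t).\tag{4}$$
Averaging over $o$, separately for the two values of $n$, gives
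$$f(\mathcal S)\ge A+\Big(1-\frac\theta\ell\Big)B,\qquad f(\mathcal S)\ge\frac{\ell}{\ell+1}A+\Big(1-\frac{\theta}{\ell+1}\Big)B.$$
The first inequality implies the additive bound. Now give the second inequality weight $\theta(\ell+1)/(\ell+\theta)\in[0,1]$ and the first the remaining weight. The coefficients of $A$ and $B$ both become $\ell/(\ell+\theta)$. ∎

**Corollary 1** *For regular $\sigma$ and a suitable $\ell$, Algorithm 1 achieves $f(\mathcal S)\ge(1-(1+o(1))\Delta)\,\mathrm{OPT}_\infty$.*

*Proof.* If $\lambda$ has a finite limit, take $\ell=\lfloor\lambda\rfloor$, for which $\sigma^\ell=o(k)$. Otherwise take $\ell=\lfloor\lambda-\log_2(4\lambda)\rfloor=(1-o(1))\lambda$. Then $(\ell+1)(\sigma^\ell+2)\le4\lambda\sigma^\ell\le k$. ∎

All our lower bounds use instances of one form.

**Definition 2** *A* graph instance *is given by a digraph $G$ on $\mathcal V$, a letter $\chi(i)$ for each state, a number $a>0$ and a target. Its scores are*
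$$s(i,y)=a\,\mathbf 1[\chi(i)=y],\qquad q^0_i=1,\qquad q_{i,j}=\begin{cases}1&\text{if }(i,j)\text{ is an arc of }G,\\1-\theta&\text{otherwise.}\end{cases}$$
*Given integers $n>m\ge1$, a* window *is an interval of $n$ times. A set $\mathcal S$* hits *a window if some walk in $G[\mathcal S]$, placed along a subinterval of the window, matches the target letter at more than $m$ times.*

Graph instances satisfy (2). Whether $\mathcal S$ hits a window depends only on the word in the window.

**Lemma 1** *If $\mathcal S$ fails to hit $U$ disjoint windows, then $f(\mathcal S)\le(1+a)T-\Lambda nU$, where*
$$\Lambda=\frac1n\min_{J=0,1,2,\dots}\Big\{\theta J+a\max\{0,\ n-(J+1)m\}\Big\}.$$
*If $a=\theta/m$, then $\Lambda\ge a(1-m/n)$. If $a=\theta/(n-m)$, then $\Lambda\ge\theta/n$.*

*Proof.* Call a transition along a non-arc a jump. A trajectory scores $(1+a)T$, minus $\theta$ for each jump and $a$ for each mismatched letter. If it has $J$ jumps inside a window, it consists there of $J+1$ walks. If the window is not hit, each walk matches at most $m$ letters. This proves the bound on $f$.

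For $a=\theta/m$, every term of the minimum is at least $an-\theta=a(n-m)$. For $a=\theta/(n-m)$, every term is at least $\theta$. ∎

A fixed placed walk matches more than $m$ letters of a uniformly random word with probability at most
$$P=\binom{n}{m+1}\sigma^{-(m+1)}.\tag{5}$$
The next lemma makes $P$ much smaller than $1/k$ while keeping the loss close to $\Delta$. The factorization $n=gh$ is needed only in Section 4.

**Lemma 2** *Let $\sigma$ be regular and $\zeta\in(0,1/4)$. There are constants $h\in\mathbb N$ and $\kappa>0$ such that, for all large $k$, we can choose integers $g$, $m$, $n=gh>m$ and a number $a>0$ with*
$$n=O(\log k),\qquad 3g-2\le\lambda,\qquad P\le k^{-1-\kappa},\qquad\frac{\Lambda}{1+a}\ge(1-3\zeta)\Delta.$$

*Proof.* Suppose that $\lambda$ has a finite limit. Take $g=1$, $m=\lfloor\lambda\rfloor$, $h=n=\lceil m/\zeta\rceil$ and $a=\theta/m$. These are constant for large $k$. We have $P=O(k^{-(m+1)/\lambda})$, and $(m+1)/\lambda$ has a limit greater than one. Lemma 1 gives $\Lambda/(1+a)\ge(1-\zeta)\theta/(m+\theta)$.

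Suppose that $\lambda\to\infty$. Take $h=4$, $g=\lceil(1+\zeta)\lambda/4\rceil$, $R=\lceil1/\zeta\rceil$, $m=n-R$ and $a=\theta/R\le\zeta$. Then $3g-2\le\frac{15}{16}\lambda+1\le\lambda$ for large $k$. Since $\sigma=k^{o(1)}$, we have $P\le(n\sigma)^R\sigma^{-n}\le k^{-1-\zeta+o(1)}$. Lemma 1 gives $\Lambda/(1+a)\ge(1-o(1))\Delta/(1+\zeta)^2$. ∎

The *path instance* of a target is the graph instance with states $[T]$, arcs $t\to t+1$ and letters $\chi(t)=y_t$. It has $\mathrm{OPT}_\infty=(1+a)T$. A placed walk is determined by its first state and its subinterval, so $k$ states provide at most $kn^2$ placed walks.

**Theorem 2** *Let $\sigma$ be regular. Over all instances with $\sigma$ letters and level at most $\varepsilon$,*
$$\sup\Big(1-\frac{\mathrm{OPT}_k}{\mathrm{OPT}_\infty}\Big)=(1+o(1))\Delta.$$

*Proof.* Corollary 1 gives the upper bound. For the lower bound, take the parameters of Lemma 2. Concatenate all words of $\Sigma^n$ as disjoint windows, and form the path instance. Any $k$ states hit at most a fraction $kn^2P=o(1)$ of these windows. By Lemmas 1 and 2, the relative loss is at least $(1-o(1))(1-3\zeta)\Delta$. Let $\zeta\to0$. ∎

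For compressible targets, the relevant quantity is the entropy rather than the alphabet size.

**Theorem 3** *Let $y_1,y_2,\dots$ be a stationary ergodic source on a fixed finite alphabet, with entropy rate $H$. Let $L_{k,T}$ be the supremum of $1-\mathrm{OPT}_k/\mathrm{OPT}_\infty$ over instances with target $(y_1,\dots,y_T)$ and level at most $\varepsilon$. Almost surely, both $\liminf_TL_{k,T}$ and $\limsup_TL_{k,T}$ equal $(\theta H+o(1))/\log k$ as $k\to\infty$.*

*Proof.* Fix a small $\zeta>0$ and then a large $k$. In the next two paragraphs, $o_T(1)$ tends to zero as $T\to\infty$.

For the upper bound, let $\ell=\lfloor\log k/(H+2\zeta)\rfloor$ and $\ell'=\lfloor\frac12\log_\sigma k\rfloor$. Cut the target into blocks of length $\ell$ at a uniformly random offset. Cut each atypical inner block further into pieces of length at most $\ell'$, using at most $\ell/\ell'$ extra cuts. Follow an optimal trajectory on the two end blocks. For each distinct word among the other pieces, use one maximizer of (3), with both lengths in (3) equal to the length of the word. The number of states is at most
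$$2\ell+\ell e^{\ell(H+\zeta)}+2\ell'\sqrt k\le k.$$
As in (4), each cut loses at most $\theta$ times the transition score of the optimal trajectory at that cut. The original cuts lose at most $\theta\,\mathrm{OPT}_\infty/\ell$ in expectation. The expected number of extra cuts is at most $(\zeta+o_T(1))T/\ell'$. Alternating between two states shows that $\lfloor T/2\rfloor\max_{i,j}q_{i,j}\le\mathrm{OPT}_\infty$. Hence $\limsup_TL_{k,T}\le\theta/\ell+2\zeta/\ell'$.

The lower bound is trivial if $H=0$, so assume $H>2\zeta$. Use the path instance with $n=\lceil\log k/(H-2\zeta)\rceil$, $R=\lceil1/\zeta\rceil$, $m=n-R$ and $a=\theta/R$. Each placed walk hits at most $(n\sigma)^R$ words. The words hit by any $k$ states therefore have total probability at most
$$\zeta+kn^2(n\sigma)^Re^{-n(H-\zeta)}\le2\zeta.$$
The frequencies of the finitely many length-$n$ words converge. Thus, uniformly over the selected set, at least $(1-2\zeta-o_T(1))T$ windows are not hit. At least a fraction $1/n$ of them start in one residue class modulo $n$, and these are disjoint. Lemma 1 gives $\liminf_TL_{k,T}\ge(1-2\zeta)\theta/(n(1+\zeta))$.

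Multiply both bounds by $\log k$, let $k\to\infty$, and then let $\zeta\to0$. ∎

The same method handles continuous features.

**Theorem 4** *Fix $d\ge1$. Consider instances with $y_t\in[0,1]^d$, with transition scores in $[0,1]$, and with each $s(i,\cdot)$ being $1$-Lipschitz in the maximum norm. Over these instances,*
$$\sup\frac{\mathrm{OPT}_\infty-\mathrm{OPT}_k}{T}=(1+o(1))\frac{d\log\log k}{\log k}.$$

*Proof.* Take $\theta=1$. For the upper bound, round the observations to the centers of a grid with $\sigma=\lceil\log k\rceil^d$ cells. This changes the score of each trajectory by at most $T/(2\log k)$. Now apply the additive bound of Theorem 1, with $\ell=(1-o(1))\log k/(d\log\log k)$ chosen as in Corollary 1.

For the lower bound, let $m=\lceil(1+\zeta)\log k/(d\log\log k)\rceil$, $R=\lceil1/\zeta\rceil$, $n=Rm$ and $a=1/m$, for a small $\zeta>0$. Take $\Sigma=\{1/m,2/m,\dots,1\}^d$, and use the path instance of the concatenation of all words of $\Sigma^n$. Its similarities extend to the $1$-Lipschitz functions $\max\{0,\ a-\|y-\chi(i)\|_\infty\}$. Here $P\le(eR/m^d)^{m+1}=k^{-1-\zeta+o(1)}$, so $kn^2P=o(1)$. By Lemma 1, the loss per time step is at least $(1-o(1))(1-\zeta)/m$. Let $\zeta\to0$. ∎

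**Remark 1** *The lower bounds also hold for shifted log-probabilities of a Markov chain. Let $b$ be the largest out-degree of $G$. Add $b$ states of zero similarity, with all arcs among them, including loops. Give each old state arcs to new states until its out-degree is $b$. Every row of $q$ now has the same multiset of entries, so $q=\log\pi+\text{const}$ for a stochastic matrix $\pi$. A walk that enters the new states never leaves them and matches no further letter, so no additional window is hit.*

## 4. Hardness of Finding Better Summaries

Algorithm 1 competes with $\mathrm{OPT}_\infty$, so one might hope for a better ratio against $\mathrm{OPT}_k$. In this section, we show that this requires nearly exhaustive search.

**Theorem 5** *Assume ETH. Let $\sigma$ be regular and computable, let $c\in(0,1)$, and let $F$ be computable. No algorithm with running time $F(k)(MT)^{k^{1-c}}$ can, for all large $k$ and all instances with $\sigma(k)$ letters and level at most $\varepsilon$, return at most $k$ states with*
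$$f(\mathcal S)\ge\big(1-(1-c)\Delta\big)\,\mathrm{OPT}_k.$$

A standard reduction would let each observation name a variable of a 2-CSP, but we have too few letters for that. Instead, we assign letters at random to a bounded-degree graph built from the 2-CSP, and let the target spell out random walks. A walk of selected states that matches too many letters must then coincide with the true walk in two places. Such a coincidence certifies a satisfied constraint.

### 4.1. Construction

Fix a rational $\zeta\in(0,c/5]$ and take $h$ and $\kappa$ from Lemma 2. Fix rational $\eta,\nu>0$ with
$$4h^2\eta^{1/3}\le\zeta/2,\qquad2h\nu\le\kappa/2,\qquad(h+1)\nu\le c/2.\tag{6}$$
Let $\Psi$ be a 2-CSP with $K$ constraints, where $K$ is large. For now, assume that every variable occurs in at least one and at most $D=\lfloor K^\nu\rfloor$ constraints.

Set $k=2K\lceil\log^2K\rceil$, and take $g,m,n,a$ from Lemma 2. Let $N$ be the largest multiple of $n$ that is at most $\lceil\log^2K\rceil$. Since $n=O(\log k)$,
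$$k/2\le2KN\le k.\tag{7}$$
Divide $[N]$ into consecutive *segments* of length $g$, and group these into windows of $h$ segments.

**Routes.** A *port* is a pair $(v,e)$, where $e$ is a constraint containing the variable $v$. There are $2K$ ports. Define a Markov chain on ports as follows. From a port of $v$, choose a uniformly random constraint containing $v$, and move to a uniformly random port of its other variable. The transition matrix is symmetric, so the uniform distribution is stationary. Each port has at most $D^2$ neighbors.

The *skeleton* is a digraph whose nodes are the pairs $(p,j)$ of a port $p$ and a *layer* $j\in[N]$. If $j$ and $j+1$ lie in the same segment, it has the arcs $(p,j)\to(p,j+1)$. Otherwise it has the arcs $(p,j)\to(p',j+1)$ for all possible moves $p\to p'$. A stationary run $p_1,\dots,p_{N/g}$ of the chain defines a random *route* $\tau$, with $\tau_j=(p_{\lceil j/g\rceil},j)$.

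**Target.** Lemma 3 below assigns a letter $\chi(x)$ to every node $x$. The target concatenates the words $\chi(\tau_1)\cdots\chi(\tau_N)$ of all routes, with multiplicities proportional to their rational probabilities. Choosing one of its $T/n$ windows uniformly amounts to choosing a random route $\tau$ and an independent uniform window $I$ of $[N]$. The length $T$ is bounded by a computable function of $K$.

**States.** The *ball* of a node consists of the variables within distance $h$ of the node's variable in the constraint graph. It has at most $D^{h+1}$ elements. A state is a pair $(x,\alpha)$, where $x$ is a node and $\alpha$ is an assignment to its ball that satisfies all constraints inside the ball. Its letter is $\chi(x)$. The graph $G$ has an arc $(x,\alpha)\to(x',\alpha')$ when $x\to x'$ is a skeleton arc and $\alpha,\alpha'$ agree on their common variables.

This defines a graph instance with $M\le k|\Gamma|^{D^{h+1}}$.

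### 4.2. Analysis

Let $(\omega_j)_{j\in I'}$ be a skeleton walk placed along an interval $I'\subseteq I$. The layer of $\omega_j$ need not be $j$. The walk *matches* $\tau$ at time $j$ if $\chi(\omega_j)=\chi(\tau_j)$, and *touches* $\tau$ at time $j$ if $\omega_j=\tau_j$. Call $(\tau,I)$ *ambiguous* if some placed skeleton walk has more than $m$ matches but at most $3g-2$ touches.

**Lemma 3** *For large $K$, there is a choice of $\chi$ for which $(\tau,I)$ is ambiguous with probability at most $\zeta/2$.*

*Proof.* Choose the letters independently and uniformly. Fix $\tau$, $I$ and a placed walk $\omega$. The layer of $\omega_j$ equals $j+u$ for some constant $u$.

Consider the edges $\{\omega_j,\tau_j\}$ at the times without a touch. If $u=0$, they are disjoint. If $u\ne0$, passing to layers maps them to distinct edges $\{j,j+u\}$ of a disjoint union of paths. In both cases they form a forest. The matches at these times are therefore independent events of probability $1/\sigma$.

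A placed walk crosses at most $h$ segment boundaries of the skeleton. So there are at most $n^2kD^{2h}$ placed walks. One that never touches $\tau$ has more than $m$ matches with probability at most $P$.

A walk that touches $\tau$ is specified by its interval, one touching time and its moves at segment boundaries. There are at most $n^3D^{2h}$ such walks. If one has at most $3g-2$ touches, it has more than $m$ matches with probability at most $P\sigma^{3g-2}\le Pk$.

By Lemma 2 and (6), the probability of ambiguity is at most $2n^3D^{2h}kP\le2n^3k^{-\kappa/2}=o(1)$. Averaging over $(\tau,I)$ gives the required $\chi$. ∎

Such a $\chi$ can be found by exhaustive search, in time depending only on $K$.

**Lemma 4** *If $\Psi$ is satisfiable, then $\mathrm{OPT}_k\ge(1+a-\zeta\Lambda)T$. If $\Psi$ has value at most $\eta$, then $\mathrm{OPT}_k\le(1+a-(1-\zeta)\Lambda)T$.*

*Proof.* Suppose that $\Psi$ is satisfiable. At each node, select the restriction of one fixed satisfying assignment. By (7), this uses at most $k$ states. Every route lifts to a walk through these states, so we can match every letter and jump only between words. The score is at least $(1+a-\theta/N)T$. Since $N=\Omega(\log^2k)$ and $\Lambda=\Omega(1/\log k)$, we have $\theta/N\le\zeta\Lambda$.

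Now suppose that $\Psi$ has value at most $\eta$, and let $|\mathcal S|\le k$. By Lemma 1, it suffices to show that $\mathcal S$ hits the random window $(\tau,I)$ with probability at most $\zeta$. Define the *list* of a node by $L(x)=\{\alpha:(x,\alpha)\in\mathcal S\}$.

*Step 1: most lists are short.* Choose a residue class modulo $g$ whose layers contain at most $k/g$ states of $\mathcal S$. Call these the *reference layers*. Each segment contains exactly one. By (7), the average list size over nodes in reference layers is at most $2$. Each $\tau_j$ is uniform in its layer. Put $C=\eta^{-1/3}$. By Markov's inequality, the probability that $|L(\tau_j)|>C$ for some reference layer $j\in I$ is at most $2h/C$.

*Step 2: a hit forces agreement.* Suppose that $(\tau,I)$ is hit and is not ambiguous. The hitting walk projects to a skeleton walk on an interval $I'$ with at least $3g-1$ touches. Ports do not change within a segment, so a touch extends to all times of that segment in $I'$.

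At most two segments meet $I'$ without having their reference layer in $I'$, and each contributes at most $g-1$ times. A walk that touches at most one reference layer thus has at most $g+2(g-1)$ touches. Hence our walk touches two reference layers $j<j'$.

Let $(\tau_j,\alpha)$ and $(\tau_{j'},\alpha')$ be its states at these times, and let $v$ be the variable of $\tau_j$. The walk crosses fewer than $h$ segment boundaries in between. So $v$ lies in the ball of every intermediate state, and the definition of $G$ gives $\alpha(v)=\alpha'(v)$. This holds even if the walk leaves the route between $j$ and $j'$.

*Step 3: agreement is rare.* Fix reference layers $j<j'$ in one window, $b$ segments apart. Let $v$ be the variable of $\tau_j$. Let $E$ be the event that $L(\tau_j)$ and $L(\tau_{j'})$ have size at most $C$ and contain assignments $\alpha$ and $\alpha'$, respectively, with $\alpha(v)=\alpha'(v)$. We claim that $\Pr[E]\le4C^2\eta$.

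Let $e$ be the constraint chosen in the first move of the chain after layer $j$, and let $v'$ be its other variable. Both $v$ and $v'$ lie in the ball of $\tau_{j'}$. On $E$, the pair $(\alpha(v),\alpha'(v'))$ therefore satisfies $e$.

Define two independent random assignments, giving each variable $u$ a value as follows.

- For $A_1(u)$, choose a uniform port $p$ of $u$ and a uniform $\alpha\in L(p,j)$. Output $\alpha(u)$.
- For $A_2(u)$, choose a uniform port of $u$ and run the chain for $b-1$ steps, reaching $p'$. Choose a uniform $\alpha'\in L(p',j')$. Output $\alpha'(u)$.

If a list is empty, output any value in the domain.

Under the random route, $(v,e)$ is a uniform port. Given $(v,e)$, the ports of $\tau_j$ and $\tau_{j'}$ are independent. They are distributed as the port $p$ in $A_1(v)$ and the port $p'$ in $A_2(v')$. Hence $(A_1(v),A_2(v'))$ satisfies $e$ with probability at least $\Pr[E]/C^2$.

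Let each variable choose between $A_1$ and $A_2$ by an independent fair coin. The resulting assignment satisfies an expected fraction at least $\Pr[E]/(4C^2)$ of the constraints. This fraction is at most $\eta$, which proves the claim.

Combining Lemma 3, the three steps and (6), the probability of a hit is at most
$$\frac\zeta2+\frac{2h}{C}+\binom h2\,4C^2\eta\ \le\ \frac\zeta2+4h^2\eta^{1/3}\ \le\ \zeta.\qquad∎$$

*Proof of Theorem 5.* Suppose that such an algorithm exists, and run it on the constructed instance. If $\Psi$ is satisfiable, Lemmas 2 and 4 show that its output satisfies
$$\frac{f(\mathcal S)}T\ \ge\ 1+a-\zeta\Lambda-(1-c)(1+a)\Delta\ \ge\ 1+a-\Big(\zeta+\frac{1-c}{1-3\zeta}\Big)\Lambda.$$
Since $\zeta\le c/5$, we have $1-c<(1-2\zeta)(1-3\zeta)$. The right side therefore exceeds $1+a-(1-\zeta)\Lambda$, and evaluating $f(\mathcal S)$ distinguishes the two cases of Lemma 4. By (6), $D^{h+1}k^{1-c}=O(K^{1-c/3})$. The whole procedure thus takes time $F'(K)|\Gamma|^{O(K^{1-c/3})}$ for a computable $F'$.

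It remains to remove the degree assumption. Delete unused variables. At most $2K/D$ variables occur in more than $D$ constraints. Enumerate their values. In each branch, replace every occurrence of such a variable by a new variable whose domain contains only the chosen value.

Every branch has $K$ constraints and degree at most $D$. If $\Psi$ is satisfiable, so is some branch. If $\Psi$ has value at most $\eta$, so does every branch. There are $|\Gamma|^{O(K^{1-\nu})}$ branches, and $\nu\le c/3$. Instances with bounded $K$ are solved by enumeration. The total running time is $F'(K)|\Gamma|^{O(K^{1-\nu})}$, which contradicts Fact 1. ∎

**Corollary 2** *Fix $\sigma\ge2$, and consider instances with $\sigma$ letters and level at most $\varepsilon$, with the budget part of the input. As $\delta\to0$, a $(1-\delta)$-approximation of $\mathrm{OPT}_k$ can be found in time*
$$O\big(T\cdot M^{\sigma^{(1+o(1))\theta/\delta}}\big).$$
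*Under ETH, for every $c\in(0,1)$ and computable $F$, no approximation scheme runs in time $F(\delta)(MT)^{\sigma^{(1-c)\theta/\delta}}$.*

*Proof.* Let $\ell=\lceil\theta/\delta\rceil$ and $k_0=(\ell+1)(\sigma^\ell+2)$. If $k\ge k_0$, apply Theorem 1. Otherwise, evaluate every feasible set. The time is $O(TM^{k_0+1})$.

For the lower bound, we may take $c$ rational. Run the supposed scheme with $\delta=(1-c/2)\Delta$. Its exponent is at most $(\sigma k)^{(1-c)/(1-c/2)}$, which is at most $k^{1-c/2}$ for large $k$. This contradicts Theorem 5 with $c/2$ in place of $c$. ∎

## 5. Conclusions

We determined how much of the Viterbi score is lost by keeping only $k$ representatives. The worst-case fraction is $(1+o(1))\theta/(\lfloor\log_\sigma k\rfloor+\theta)$, and a dictionary algorithm attains it at the cost of Viterbi decoding. Under ETH, the same quantity is the approximation threshold. Dynamics thus change the budget needed for error $\delta$ from at most $\sigma$ to $\sigma^{(1+o(1))\theta/\delta}$.

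The results are worst-case and asymptotic. They do not address budgets below the alphabet size, and they leave open the shape of the transition between two steps of the staircase, where $\log_\sigma k$ tends to an integer.
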